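# How Many Labeled Sites Make Decentralized EM Converge Globally?

Claude

*Autonomous unpublished manuscript*

**Summary.** The guarantees of Li et al. (2024) for semi-supervised decentralized EM require all sites to start near the answer. We ask whether a few fully labeled sites can remove this requirement. For their algorithm they cannot: a three-component Gaussian mixture traps it on essentially every network and at every annotation ratio below one. We then add a second averaging step and determine its label requirement exactly. On an explicit network of $M$ sites, giving the labeled sites total weight $M\binom{2M}{M}4^{-M}\sim\sqrt{M/\pi}$ makes the population iteration converge to the truth from every initial value. This holds for every Gaussian mixture with unknown weights, means and covariances, with or without convex parameter restrictions, and needs no separation. No undirected network with a smaller weight has this guarantee. With weight $\sqrt M$, convergence is geometric at a rate that does not depend on the mixture. For independent, identically distributed data, the resulting estimator approaches whole-sample efficiency as $M$ grows.

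**Key words:** Decentralized federated learning; EM algorithm; Gaussian mixture model; Global convergence; Phase-type distribution; Spatial coupling.

## 1. Introduction

### 1.1 Background

Hospitals that cannot share records can still fit a common Gaussian mixture model (GMM) by exchanging estimates with their neighbors. Li et al. (2024) developed the semi-supervised momentum network EM (semi-MNEM) algorithm for this purpose. They proved that labels improve its convergence rate near the whole-sample estimator. Their theory gives every site the same annotation ratio and the same good initial value.

Annotation may instead be affordable at only a few sites. The other sites can then reinforce one another in a wrong fit, and even disagree with the labeled sites about which class is which. How much weight must a network give its labeled sites so that no such error can persist?

The labeled sites identify the parameter on their own, so one could always restart the network from their estimate. Our question concerns the iteration itself. We want it to recover from any state without a restart, while drawing almost all of its statistical precision from the other sites.

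### 1.2 Related Work

The first relevant literature concerns distributed and semi-supervised EM. Its guarantees concern local convergence (Tian et al., 2023; Li et al., 2024) or stationarity (Dieuleveut et al., 2021). Sula and Zheng (2022) quantified how labels improve contraction, with global rates for two symmetric components.

The second concerns global convergence of EM. Bad local maxima exist with three components (Jin et al., 2016). Positive results cover two balanced components (Xu et al., 2016; Daskalakis et al., 2017), overparameterized fits to separated mixtures (Zhou et al., 2025), and univariate mixtures with free weights (Balanov and Bendory, 2026). All of these assume known covariances.

The closest ideas come from spatial coupling in coding theory, where a small seed drives a chain of coupled recursions to the correct solution (Kudekar et al., 2011). We borrow from Yedla et al. (2014) the use of two averaging steps and the comparison of a configuration with its shift. Their proof requires an order-preserving recursion and a coupling width that depends on the problem. The EM map of a general GMM offers no such order. We also use the alternating-minimization view of EM (Neal and Hinton, 1998), and the interpretation of dual multipliers as a Markov chain from game theory (Myerson, 1997).

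### 1.3 Our Contributions

We first show that labeled sites do not make semi-MNEM globally convergent (Theorem 1).

Our main contribution is an exact threshold for a twice-averaged network EM (TNEM) algorithm. Theorem 2 constructs a network on which a vanishing fraction of labeled sites gives global convergence for all GMMs simultaneously. Its weights make the shift comparison exact, so neither monotonicity nor a mixture-dependent width is needed. Theorem 3 proves that this network is optimal for every $M$. Theorem 4 treats finite samples, heterogeneity and efficiency.

Section 2 describes the setting and the limitation of semi-MNEM. Section 3 presents TNEM and its theory. Section 4 gives numerical values, and Section 5 concludes. Proofs are in the Appendix.

## 2. Network EM with Labeled Sites

### 2.1 GMM and the EM Algorithm

Let $X\in\mathbb R^p$ have label $Y\in\{1,\dots,K\}$. Write their joint density as a minimal exponential family,
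$$q_\theta(x,k)=\alpha_k\phi_{\mu_k,\Sigma_k}(x)=\exp\{\langle\theta,T(x,k)\rangle-A(\theta)\}.$$
The natural parameter $\theta$ ranges over an open convex set $\Omega$. Let $f_\theta$ be the density of $X$ and $\pi_k(x;\theta)$ the posterior class probabilities.

We identify the moment parameter $\psi=\nabla A(\theta)$ with the matrices
$$\Psi_k=E_\theta\{\mathbb I(Y=k)ZZ^\top\},\qquad Z=(1,X^\top)^\top .$$
These range over all $K$-tuples of positive definite matrices whose top-left entries sum to one.

A *model* $\Theta$ is either $\Omega$ (unrestricted) or a compact convex subset of $\Omega$ (restricted). It contains the true parameter $\theta^*$, whose moment parameter is $\psi^*$. With annotation ratio $r\in[0,1)$, the population E-step and the M-step are
$$F(\theta)=r\psi^*+(1-r)E\sum_k\pi_k(X;\theta)T(X,k),\qquad P(\psi)=\arg\max_{\theta\in\Theta}\{\langle\psi,\theta\rangle-A(\theta)\}.$$
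We have $F=\nabla G$ for the convex function
$$G(\theta)=r\langle\theta,\psi^*\rangle+(1-r)E\log\sum_ke^{\langle\theta,T(X,k)\rangle},$$
and the population log-likelihood is $\ell=G-A$. Define $D(\theta)=\mathrm{KL}(q_{\theta^*}\|q_\theta)$ and
$$R(\theta)=\ell(\theta^*)-\ell(\theta)=rD(\theta)+(1-r)\mathrm{KL}(f_{\theta^*}\|f_\theta).$$
Then $0\le R\le D$.

### 2.2 The Limitation of Semi-MNEM

There are $M$ ordinary sites, indexed by $0,\dots,M-1$. Each has annotation ratio $r$, and $r=0$ is the main case. The fully labeled sites pool their sufficient statistics once and keep sending their supervised estimate. We treat them as one *anchor* with index $M$. At the population level, it sends $\theta_M=\theta^*$ and $\psi_M=\psi^*$.

A network is a symmetric nonnegative matrix $W=(w_{ml})_{m,l<M}$ with row sums at most one. Self-weights are allowed. The remaining weight goes to the anchor:
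$$b_m=w_{mM}=w_{Mm}=1-\sum_{l<M}w_{ml},\qquad w_{MM}=0,\qquad B=\sum_{m<M}b_m .$$
We call $B$ the *label weight*. Each ordinary site receives total weight at most one. If labeled sites obey the same limit, the network needs $\lceil B\rceil$ of them.

For a momentum parameter $\eta\in(0,1]$, population semi-MNEM iterates
$$\tilde\psi_m=\sum_{l=0}^Mw_{ml}\psi_l,\qquad \psi_m\leftarrow(1-\eta)\tilde\psi_m+\eta F\{P(\tilde\psi_m)\}.\tag{1}$$
Li et al. (2024) have $B=0$ and use centered second moments. The following theorem holds with either centered or raw second moments.

**Theorem 1.** *Fix $\eta\in(0,1]$, $r\in[0,1)$, and a network with all $b_m<1$. There are an unrestricted three-component GMM and a nonempty open set of initial values for which the following holds. At every ordinary site and every iteration of (1), the classifier given by $\tilde\psi_m$ errs with probability at least $0.99$. If $r+b_m>0$, then $\tilde\psi_m$ also stays bounded away from every relabeling of $\psi^*$.*

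The mixture depends on the network, $\eta$ and $r$. It is high-dimensional and has unequal weights. Taking $M=1$, $B=0$ and $\eta=1$ shows that whole-sample EM can be trapped even when 99.9% of the data are labeled.

## 3. A Twice-Averaged Network EM Algorithm

### 3.1 The TNEM Algorithm

Iteration (1) averages before the M-step. TNEM also averages before the E-step, using natural parameters. Starting from any $\theta_m^{(0)}\in\Theta$, each ordinary site repeats three steps.

STEP 1. Average the natural parameters: $\vartheta_m^{(t)}=\sum_{l=0}^Mw_{ml}\theta_l^{(t)}$.

STEP 2. Take an E-step with momentum: $\psi_m^{(t)}=(1-\eta)\nabla A(\vartheta_m^{(t)})+\eta F(\vartheta_m^{(t)})$.

STEP 3. Average the moments and take an M-step: $\theta_m^{(t+1)}=P\big(\sum_{l=0}^Mw_{ml}\psi_l^{(t)}\big)$.

The extra communication round gives the algorithm an objective function. Put $H=(1-\eta)A+\eta G$ and
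$$c(\theta,\vartheta)=\eta R(\theta)+H(\theta)-H(\vartheta)-\langle\nabla H(\vartheta),\theta-\vartheta\rangle .$$
Convexity of $H$ gives $c(\theta,\vartheta)\ge\eta R(\theta)\ge0$. Direct substitution gives $c(\theta,\theta^*)=D(\theta)$. With $\vartheta_M=\theta^*$, define
$$\Phi=\sum_{m,l=0}^Mw_{ml}\,c(\theta_m,\vartheta_l),$$
and let $\Phi_t$ be its value at $(\theta^{(t)},\vartheta^{(t)})$. Appendix B shows that TNEM is alternating minimization of $\Phi$ on every network. This objective controls both the likelihood and the parameters:
$$\Phi_t\ge\eta\sum_{m<M}R(\theta_m^{(t)}),\qquad \Phi_t\ge\sum_{m<M}b_mD(\theta_m^{(t)}).\tag{2}$$

### 3.2 Theoretical Properties of TNEM

For $\kappa\in(2,\infty)$, let $U\sim\mathrm{Beta}(\kappa,\kappa)$ and $c_\kappa=(\kappa-1)/(2\kappa-1)$. For $\kappa=\infty$, let $U=c_\kappa=1/2$. Define
$$u_{ml}=c_\kappa\binom{m+l}{m}E\{U^m(1-U)^l\},\qquad m,l\ge0.$$
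These are rescaled Pólya urn probabilities. The array is symmetric, and its rows sum to one. The *urn network* has $w_{ml}=u_{ml}$ for $m,l<M$. Write
$$\rho_M=\binom{2M}{M}4^{-M},\qquad B_M=M\rho_M\sim\sqrt{M/\pi}.$$

**Theorem 2.** *Consider population TNEM on the urn network, with any $K$, $p$, model $\Theta$, true parameter, $\eta\in(0,1]$, $r\in[0,1)$, and initial values.*

*(a) If $\kappa=\infty$, then $B=B_M$, and $\theta_m^{(t)}\to\theta^*$ at every site.*

*(b) If $\kappa=M+3$, then $B<\sqrt M$, and $\Phi_t\le e^{-t/(M+1)}\Phi_0$ for all $t$.*

The components may overlap or even coincide. The rate in (b) depends only on $M$ and holds from the first iteration.

The proof considers the effect of site $m$ copying site $m+1$. On the urn network, a weighted sum of these effects is nonpositive for every nonnegative cost $c$. At a fixed point, copying a different parameter would strictly increase $\Phi$. Hence every site must agree with the next one, and so with the anchor.

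**Theorem 3.** *Let $\eta=1$ and $r=0$. Consider any network with $B<B_M$, or with $b_m=0$ for some $m$. There are a restricted univariate GMM with at most $M+2$ components and a nonempty relatively open set of initial values from which population TNEM keeps some site forever at a parameter with $R>0$.*

Thus $B_M$ is exactly the smallest label weight for which the guarantee of Theorem 2(a) is possible. Every site must also give the anchor positive weight, although this weight can be tiny. In the optimal urn network, $b_0=2^{-M}$.

### 3.3 Finite Samples and Heterogeneity

Now let site $m$ use the empirical E-step $F_m$ of its own data. The anchor sends its sample moments $\hat\psi_M$ and $\theta_M=P(\hat\psi_M)$. We keep the population cost $c$ and the convention $\vartheta_M=\theta^*$ in $\Phi$. Define
$$\|\psi-\psi'\|_*=\max_k\|(\Psi_k^*)^{-1/2}(\Psi_k-\Psi_k')(\Psi_k^*)^{-1/2}\|_{\rm op}.$$
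Let $\epsilon_m=\sup_\theta\|F_m(\theta)-F(\theta)\|_*$ for $m<M$, and $\epsilon_M=\|\hat\psi_M-\psi^*\|_*$. These quantities measure both sampling error and heterogeneity. Put
$$\delta=\max\left\{\epsilon_M,\ \max_{m<M}\frac{b_m\epsilon_M+\eta\sum_{l<M}w_{ml}\epsilon_l}{b_m+\eta r(1-b_m)}\right\}.$$

**Theorem 4.** *Use the unrestricted model and the urn network with $\kappa=M+3$.*

*(a) For any data with $\delta\le1/2$ and any initial values,*
$$\Phi_t\le e^{-t/(2M+2)}\Phi_0+8(p+1)(M+1)(M+2)\delta^2 .$$

*(b) Suppose all observations are independent draws from $q_{\theta^*}$. Each ordinary site has $n$ observations, of which the first $\lfloor rn\rfloor$ are labeled. The anchor has $Ln$ observations, where $L=\lceil\sqrt M\rceil$. Assume that $\mathcal I=-\nabla^2\ell(\theta^*)\succeq\iota\nabla^2A(\theta^*)$ for some $\iota>0$.*

*Fix $M$ and let $n\to\infty$. With probability tending to one, TNEM converges from all initial values to the same limit $(\hat\theta_m)_{m<M}$. Its average $\bar\theta$ satisfies*
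$$\sqrt{nM}(\bar\theta-\theta^*)\to_dN(0,V),\qquad V\preceq\left(1+\frac{4}{\eta^2\iota\sqrt M}\right)\mathcal I^{-1}.$$

On the same scale, the whole-sample maximum likelihood estimator has covariance $\{\mathcal I+(L/M)\nabla^2A(\theta^*)\}^{-1}$. For fixed $\eta$, the relative efficiency of $\bar\theta$ is therefore $1-O(M^{-1/2})$. The anchor's own variance is larger by a factor of order $\sqrt M$, so the network does more than copy the anchor.

If $r>0$, then $\delta\le\max(\epsilon_M,\max_{m<M}\epsilon_m/r)$. If $r=0$, the small weights $b_m$ make the condition in (a) demanding for large $M$.

## 4. Numerical Illustration

The following values come from the formula for $B_M$.

| Ordinary sites $M$ | 2 | 8 | 20 | 100 | 1000 |
|---|---|---|---|---|---|
| Minimal label weight $B_M$ | 0.75 | 1.57 | 2.51 | 5.63 | 17.84 |
| Labeled sites $\lceil B_M\rceil$ | 1 | 2 | 3 | 6 | 18 |

The optimal weights are $w_{ml}=\binom{m+l}{m}2^{-m-l-1}$. For $M=2$, the two ordinary sites use weights $(1/2,1/4,1/4)$ and $(1/4,1/4,1/2)$, with the anchor listed last.

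## 5. Concluding Remarks

With a second averaging step and suitable weights, about $\sqrt{M/\pi}$ labeled sites remove every trap of population network EM.

Two questions remain. First, the lower bound uses restricted models and $\eta=1$. A guarantee covering only unrestricted GMMs, or only small $\eta$, might need less label weight. Second, the urn network is dense and heterogeneity is handled only as a perturbation. The corresponding threshold for sites with very different class proportions is not determined here.

## Appendix

Throughout, $h(z)=z-1-\log z$, and $\Gamma,\Gamma'$ are independent $\mathrm{Gamma}(M,1)$ variables. With $\Xi_k=\Psi_k/\alpha_k$ and $z=(1,x^\top)^\top$, the Schur complement formula gives
$$\log q_\theta(x,k)=\log\alpha_k-\tfrac12\log\det\Xi_k-\tfrac12(z^\top\Xi_k^{-1}z-1)-\tfrac p2\log2\pi.\tag{3}$$

### A. Proof of Theorem 1

**The mixture.** Let $s$ and $d$ be large integers. Split the coordinates into two blocks, of sizes $s^3d$ and $d$. The three classes have mean zero and weights proportional to $s^{-4},s^{-2},1$. Their covariances are diagonal, with block variances
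$$(s^2,1),\qquad(1,s^2),\qquad(1,1).$$
Let $\psi^\dagger$ be the truth with each class $j$ renamed $j+1$ modulo 3. Put $\psi(v)=(1-v)\psi^*+v\psi^\dagger$.

Fix $v\in(0,1)$ and let $\omega=v/(1-v)$. Up to factors $1+O(s^{-2})$, the components of $\psi(v)$ have block variances
$$(1,1),\qquad(1+\omega,s^2),\qquad(1,1+\omega).$$
The KL divergence from a class with block variances $(\sigma_1,\sigma_2)$ to a component with block variances $(\tau_1,\tau_2)$ is $d/2$ times $s^3h(\sigma_1/\tau_1)+h(\sigma_2/\tau_2)$. Writing $h_\omega=h\{1/(1+\omega)\}>0$, this last quantity has the following leading terms as $s\to\infty$.

| | Component 1 | Component 2 | Component 3 |
|---|---|---|---|
| Class 1 | $s^5$ | $s^5/(1+\omega)$ | $s^5$ |
| Class 2 | $s^2$ | $h_\omega s^3$ | $s^2/(1+\omega)$ |
| Class 3 | $O(1/s)$ | $h_\omega s^3$ | $h_\omega$ |

For large $s$, class $j$ is therefore strictly closest to component $j+1$. This also holds at $v=1$, where that divergence is zero.

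**The trap.** Define the vectors
$$v=\eta(1-r)\sum_{j\ge0}(1-\eta)^jW^{j+1}\mathbf 1,\qquad y=(1-\eta)v+\eta(1-r)\mathbf 1.$$
Then $Wy=v$ and $0<v_m\le(1-r)(1-b_m)$. Fix $s$ so that the preceding conclusion holds at every $v_m$. Use the norm $\|\psi\|=\max_k\|\Psi_k\|_{\rm op}$. The constants below do not depend on $d$.

Let $X$ come from class $j$. By chi-square concentration, with probability $1-O(e^{-c_1d})$, we have $\|X\|^2\le C_1d$, and component $j+1$ of $\psi(v_m)$ exceeds the others in log joint density by at least $c_2d$.

The eigenvalues of the matrices in $\psi(v_m)$ are bounded above and away from zero uniformly in $d$. By (3), a perturbation of small norm $\varepsilon$ changes each log density by at most $C_2\varepsilon(d+\|X\|^2)$. Half of the margin therefore survives for a small fixed $\varepsilon$. The expected posterior mass outside component $j+1$ is then exponentially small in $d$. Cauchy–Schwarz, applied to $(a^\top Z)^2$ for unit vectors $a$, gives
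$$\|F\{P(\psi)\}-\psi(1-r)\|\le C_3e^{-c_3d}\quad\text{whenever }\|\psi-\psi(v_m)\|\le\varepsilon.\tag{4}$$
With centered second moments, the same argument adds $O(\varepsilon^2)$ to the bound, since the true means vanish and the fitted means are $O(\varepsilon)$.

Choose $\varepsilon$ small and then $d$ large, so that the bound is at most $\varepsilon$. If $\|\psi_m-\psi(y_m)\|\le\varepsilon$ for all $m$, then $\|\tilde\psi_m-\psi(v_m)\|\le\varepsilon$. By (1) and (4), the updated $\psi_m$ is again within $\varepsilon$ of $\psi(y_m)$. This set of states is thus invariant, and on it the error probability exceeds $0.99$ for large $d$.

If $r+b_m>0$, then $v_m<1$. Component 3 of $\psi(v_m)$ then has second block variance strictly between $1$ and $s^2$, unlike any true class. Taking $\varepsilon$ small proves the last claim. ∎

### B. Proof of Theorem 2

**Label weight.** Given $U$, take independent Poisson processes with rates $U$ and $1-U$. The expected time they spend at $(m,l)$ is $\binom{m+l}{m}U^m(1-U)^l$. Summing over $l$ gives $1/U$, and $E(1/U)=1/c_\kappa$. Hence the rows of $u$ sum to one. Summing over $m<M\le l$ and using symmetry gives
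$$B=\frac{c_\kappa}{2}E\left|\frac\Gamma U-\frac{\Gamma'}{1-U}\right|.$$

The ratio $\Gamma/(\Gamma+\Gamma')$ is $\mathrm{Beta}(M,M)$ and independent of $\Gamma+\Gamma'$. Thus
$$E|\Gamma-\Gamma'|=2M\cdot M\binom{2M}{M}\int_{1/2}^1(2x-1)\{x(1-x)\}^{M-1}dx=2M\rho_M.\tag{5}$$
So $B=B_M$ when $\kappa=\infty$.

For finite $\kappa$, we have $EU^{-2}=2(2\kappa-1)/(\kappa-2)$ and $E[\{U(1-U)\}^{-1}]=2/c_\kappa$. Cauchy–Schwarz yields
$$B^2\le\frac{(\kappa-1)M(M+\kappa-1)}{(2\kappa-1)(\kappa-2)}.$$
At $\kappa=M+3$, this equals $M(2M+4)/(2M+5)<M$.

**Alternating minimization.** Fix $l<M$ and put $\theta'=\sum_mw_{ml}\theta_m$. As a function of $\vartheta_l$, the objective $\Phi$ is a constant plus
$$H(\theta')-H(\vartheta_l)-\langle\nabla H(\vartheta_l),\theta'-\vartheta_l\rangle.$$
Step 1 therefore minimizes $\Phi$ over $(\vartheta_l)_{l<M}$.

Since $\eta R+H-A$ is constant, $\Phi$ as a function of $\theta_m$ is a constant plus
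$$\varphi_m(\theta_m)=A(\theta_m)-\Big\langle\sum_{l=0}^Mw_{ml}\nabla H(\vartheta_l),\theta_m\Big\rangle.\tag{6}$$
As $\nabla H(\theta^*)=\psi^*$, Steps 2 and 3 minimize $\Phi$ over $(\theta_m)_{m<M}\in\Theta^M$.

**The shift inequality.** Put $\gamma=1/(M+\kappa-1)$ and $a_m=(m+\kappa)\gamma$. For $\kappa=\infty$, put $\gamma=0$ and $a_m=1$. Then $0<a_m\le1$ for $m<M$.

Let $\Delta_m$ be the change in $\Phi$ when $\theta_m$ alone is replaced by $\theta_{m+1}$. Let $\Delta_m'$ be the change when $\vartheta_m$ alone is replaced by $\vartheta_{m+1}$.

**Lemma 1.** *For every configuration with $\vartheta_M=\theta^*$,*
$$\sum_{m<M}a_m(\Delta_m+\Delta_m')\le-\gamma\Phi+2D(\theta_M).$$

*Proof.* Interpret terms with index $-1$ as zero. For finite $\kappa$ and $m+l>0$, the beta moments give
$$(m-1+\kappa)u_{m-1,l}=\frac{m}{m+l}(m+l-1+2\kappa)u_{ml}.$$
Adding the symmetric identity gives
$$a_{m-1}u_{m-1,l}+a_{l-1}u_{m,l-1}-(a_m+a_l)u_{ml}\le-\gamma u_{ml},\tag{7}$$
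with equality. The inequality also holds at $(0,0)$. For $\kappa=\infty$, it follows from Pascal's rule.

For fixed $m<M$, sum (7) over $l\ge M$. The terms involving $a_{l-1}$ and $a_l$ telescope. Moreover, $a_lu_{ml}\to0$, because $u_{ml}=O(l^{-\kappa})$ for finite $\kappa$ and the decay is exponential for $\kappa=\infty$. Consequently, after resetting $a_M=0$, inequality (7) holds with $w$ in place of $u$ at every $(m,l)\in\{0,\dots,M\}^2$ other than $(M,M)$.

Its left side is exactly the coefficient of $c(\theta_m,\vartheta_l)$ in $\sum_ma_m(\Delta_m+\Delta_m')$. The coefficient of $c(\theta_M,\vartheta_M)=D(\theta_M)$ is $2a_{M-1}b_{M-1}\le2$. Since $c\ge0$, the lemma follows. ∎

Let $g$ and $g'$ be the decreases in $\Phi$ obtained by minimizing over the $\theta$-block and the $\vartheta$-block, respectively. Each minimization separates over sites. The decrease at site $m$ in the first is at least $\max(0,-\Delta_m)\ge-a_m\Delta_m$, and likewise in the second. Hence
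$$g+g'\ge\gamma\Phi-2D(\theta_M).\tag{8}$$

**Part (b).** Here $D(\theta_M)=0$. After minimizing over one block, the decrease available in that block is zero. By (8), minimizing over the other multiplies $\Phi$ by at most $1-\gamma$. Thus $\Phi_{t+1}\le(1-\gamma)^2\Phi_t$, where $\gamma=1/(2M+2)$.

**Part (a).** The sequence $\Phi_t$ is nonincreasing, and every $b_m$ is positive. By (2), all iterates lie in one sublevel set of $D$. This is a compact convex subset of $\Omega$, on which $A$ is $\lambda$-strongly convex for some $\lambda>0$.

At $(\theta^{(t)},\vartheta^{(t)})$, put $g_m=\varphi_m(\theta_m^{(t)})-\varphi_m(\theta_m^{(t+1)})$. Since $\theta_m^{(t+1)}$ minimizes $\varphi_m$ over $\Theta$,
$$g_m\ge\tfrac\lambda2\|\theta_m^{(t)}-\theta_m^{(t+1)}\|^2,\qquad g_m+\Delta_m\ge\tfrac\lambda2\|\theta_{m+1}^{(t)}-\theta_m^{(t+1)}\|^2.$$
Step 1 ensures $\Delta_m'\ge0$, so Lemma 1 gives $\sum_m\Delta_m\le0$. Also $\sum_mg_m\le\Phi_t-\Phi_{t+1}\to0$. Both displayed norms therefore tend to zero. Hence $\theta_m^{(t)}-\theta_{m+1}^{(t)}\to0$ for every $m<M$, and $\theta_M=\theta^*$ completes the proof. ∎

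### C. Proof of Theorem 3

We use the following theorem of O'Cinneide (1991). If $\tau$ is the absorption time of a continuous-time Markov chain with at most $M$ transient states, then
$$E\chi(\tau)\ge E\chi(\Gamma\,E\tau/M)\quad\text{for every convex function }\chi.\tag{9}$$

Let $\tau,\tau'$ be two independent such times, with means $a,a'\ge0$. Applying (9) twice gives $E|\tau-\tau'|\ge E|a\Gamma-a'\Gamma'|/M$. The variables $a\Gamma-a'\Gamma'$ and $a'\Gamma-a\Gamma'$ have the same expected absolute value, and their sum is $(a+a')(\Gamma-\Gamma')$. By the triangle inequality and (5),
$$E|\tau-\tau'|\ge\rho_M(E\tau+E\tau').\tag{10}$$

**Step 1: Reduction.** The connected components of the ordinary sites evolve separately. Keep one in which the average of $b_m$ is below $\rho_M$, or in which some $b_m$ is zero.

Call two sites twins if their rows $(w_{ml})_{l\le M}$ coincide. Merge each class of twins by adding its rows and adding its columns. This gives an index set $S$ with $|S|\le M$ and a symmetric array $w$ on $\bar S=S\cup\{*\}$, where $*$ is the anchor. The row sum $d_i$ is the size of class $i$. When twins start at a common value, TNEM averages with weights $w_{ij}/d_i$.

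The graph on $S$ is connected. No two rows indexed by $S$ are proportional: twin columns were equal before merging, so proportional merged rows would come from twins.

**Step 2: A cost with a strict equilibrium.** We claim that there is a symmetric array $C$ on $\bar S$, with $C_{**}=0$ and all other entries positive, such that
$$\sum_jw_{ij}C_{ij}<\sum_jw_{ij}C_{i'j}\qquad(i\in S,\ i'\in\bar S\setminus\{i\}).\tag{11}$$

Suppose not. Gordan's theorem of the alternative gives nonnegative multipliers, not all zero, whose combination of these strict linear inequalities vanishes identically. Let $Q_{ii'}$ be the multipliers of (11). They cannot all vanish, since the positivity constraints alone are feasible. Complete $Q$ to a Markov generator with $*$ absorbing. Comparing coefficients of the symmetric array $C$ gives
$$(Q^\top w+wQ)_{ij}=-\nu_{ij}\le0\qquad\text{for }(i,j)\ne(*,*).\tag{12}$$

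Consider two independent chains with generator $Q$. Under the measure $w$, equation (12) says that inflow is at most outflow at each state of the pair other than $(*,*)$. This has two consequences.

1. From the support of $w$, the pair can jump only within that support or to $(*,*)$.
2. Let $\mathcal R\ne\{(*,*)\}$ be a closed communicating class of the pair. Summing (12) over $\mathcal R$ shows that there is no inflow from outside $\mathcal R$, and that $w$ restricted to $\mathcal R$ is invariant.

In particular, a state in the support that can reach $\mathcal R$ already belongs to $\mathcal R$.

We next show that absorption at $*$ is certain. Otherwise $Q$ has a closed communicating class $S_1\subseteq S$. Take $i\in S_1$ and $j\in S$ with $w_{ij}>0$. The state $j$ can reach some closed class $S_2$, so $(i,j)$ can reach the closed class $S_1\times S_2$. Hence $j\in S_2$. By connectivity, every state of $S$ lies in a closed class.

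On each $S_1\times S_2$ with $S_1\subseteq S$, including $S_2=\{*\}$, invariance makes $w$ a multiple of the product of the two stationary laws. All rows indexed by $S_1$ are therefore proportional. By Step 1, every closed class is a singleton. This forces $Q=0$, a contradiction.

Thus all states of the pair other than $(*,*)$ are transient. Solving (12) shows that $w_{ij}$ is the expected time spent at $(i,j)$ under the initial measure $\nu$. If $\tau,\tau'$ are the two absorption times, then
$$2\sum_{i\in S}d_i=E_\nu(\tau+\tau'),\qquad 2\sum_{i\in S}w_{i*}=E_\nu|\tau-\tau'|.$$
Apply (10) to each starting pair. This gives $\sum_iw_{i*}\ge\rho_M\sum_id_i$.

Also, the second chain can reach $*$ while the first stays at $i$. Consequence 1 then gives $w_{i*}>0$ for every $i\in S$. These two conclusions contradict the choice of component in Step 1, proving the claim.

**Step 3: A Gaussian mixture with this cost.** Take unit-variance components indexed by $\bar S\cup\{\circ\}$. Those in $\bar S$ have fixed distinct means, and component $\circ$ has mean $\beta$, which will be large. For $i\in\bar S$, define $\theta^{[i]}$ by the weights
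$$\log(\alpha_j^{[i]}/\alpha_\circ^{[i]})=-\beta C_{ij},\qquad j\in\bar S.$$
Let $\Theta$ be the convex hull of these parameters, and let $\theta^*=\theta^{[*]}$. On $\Theta$, the natural parameter is an affine function of the log odds. As $\beta\to\infty$, the true weights of $*$ and $\circ$ both tend to $1/2$.

Start the sites of class $i$ at $\theta^{[i]}$. Step 1 of TNEM gives them log odds $-\beta\sum_{i'}w_{ii'}C_{ji'}/d_i$ for component $j$. By (11), component $i$ exceeds every other component of $\bar S$ by a margin of order $\beta$.

Observations from $*$ are therefore assigned to $i$ with posterior probability tending to one, since assignment to $\circ$ costs order $\beta^2$. Likewise, observations from $\circ$ are assigned to $\circ$. The averaged class weights in Step 3 of TNEM thus satisfy
$$\tilde\alpha_j\to\frac{w_{ij}}{2d_i},\qquad j\in\bar S.$$

The derivative of the M-step objective at $\theta^{[i]}$ toward $\theta^{[i']}$ is
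$$\beta\sum_{j\in\bar S}(\tilde\alpha_j-\alpha_j^{[i]})(C_{ij}-C_{i'j}).$$
Here $\alpha_j^{[i]}\to0$ because $C_{ij}>0$. By (11), all these derivatives are negative for large $\beta$. By concavity, the M-step returns $\theta^{[i]}$.

The strict inequalities persist under small changes of the initial values. All nearby initial values therefore reach this configuration in one iteration and stay there. Its mixture densities differ from the truth, so $R(\theta^{[i]})>0$. ∎

### D. Proof of Theorem 4

**Lemma 2.** *If $(1-\delta)\Psi_k\preceq\hat\Psi_k\preceq(1+\delta)\Psi_k$ for all $k$, where $\delta\le1/2$, then the corresponding joint densities satisfy $\mathrm{KL}(q\|\hat q)\le4(p+1)\delta^2$.*

*Proof.* By (3),
$$\mathrm{KL}(q\|\hat q)=\sum_k\alpha_k\Big\{h(\hat\alpha_k/\alpha_k)+\tfrac12\operatorname{tr}h(\hat\Xi_k^{-1}\Xi_k)\Big\}.$$
We have $|\hat\alpha_k/\alpha_k-1|\le\delta$. The $p+1$ eigenvalues of $\hat\Xi_k^{-1}\Xi_k$ lie between $(1-\delta)/(1+\delta)$ and its reciprocal. Since $h(z)\le(z-1)^2/z$, the sum is at most $2\delta^2+8(p+1)\delta^2/3\le4(p+1)\delta^2$. ∎

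**Part (a).** Let $\bar\psi_m=\sum_{l=0}^Mw_{ml}\nabla H(\vartheta_l^{(t)})$ be the population input to the M-step. Its matrices dominate $\{b_m+\eta r(1-b_m)\}\Psi_k^*$. The actual input differs from it by at most $b_m\epsilon_M+\eta\sum_{l<M}w_{ml}\epsilon_l$ in the norm $\|\cdot\|_*$. Lemma 2 therefore applies to these two inputs.

By (6), the actual M-step exceeds the minimum of $\varphi_m$ by exactly their KL divergence. Lemma 2 also gives $D(\theta_M)\le4(p+1)\delta^2$. Step 1 still minimizes exactly, so (8) yields
$$\Phi_{t+1}\le(1-\gamma)\Phi_t+4(p+1)(M+2)\delta^2.$$
Iterating with $\gamma=1/(2M+2)$ proves the claim.

**Part (b).** We first show that $\delta\to0$ in probability. If $\xi_1,\dots,\xi_K$ are independent standard Gumbel variables, then $\pi_k(x;\theta)$ is the probability that $k$ maximizes $\log q_\theta(x,j)+\xi_j$. Thus $\pi_k$ is an average of indicators of intersections of $K-1$ sets defined by quadratic inequalities. These intersections form a VC class. The uniform law of large numbers, with envelope $1+\|X\|^2$, gives $\epsilon_m\to0$ for $m<M$. The ordinary law of large numbers gives $\epsilon_M\to0$.

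Fix any ball around the true configuration. By (a) and (2), with probability tending to one, every trajectory eventually enters this ball.

Choose linear coordinates in which $\nabla^2A(\theta^*)=I$ and $\mathcal I$ is diagonal. Convexity of $G$ gives $\mathcal I\preceq I$. At the truth, the population iteration has derivative $W^2\otimes(I-\eta\mathcal I)$, whose norm is at most $1-\eta\iota$. On a small closed ball, the empirical iteration and its derivative converge uniformly in probability to their population versions. With probability tending to one, the empirical iteration is therefore a contraction of that ball into itself. This proves convergence to a common limit.

Put $z_m=F_m(\theta^*)-\psi^*$ and $\zeta=\hat\psi_M-\psi^*$. These are independent and asymptotically normal, with covariances $\mathcal I/n$ and $I/(Ln)$. The contraction property gives $\hat\theta_m-\theta^*=O_p(n^{-1/2})$.

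Consider one coordinate, with information $\sigma\in[\iota,1]$, and put $\lambda=1-\eta\sigma$. Write $b=(b_m)_{m<M}$ and let $e\in\mathbb R^M$ collect the errors in this coordinate. Linearizing the fixed-point equation gives
$$(I-\lambda W^2)e=\eta Wz+(I+\lambda W)b\,\zeta+o_p(n^{-1/2}).$$
This proves joint asymptotic normality, with different coordinates asymptotically uncorrelated.

The entries of $x=(I-\lambda W^2)^{-1}\mathbf 1$ lie in $[0,1/(\eta\sigma)]$. The limiting variance of $\sqrt{nM}\,\mathbf 1^\top e/M$ is therefore
$$\frac{\eta^2\sigma\|Wx\|^2}{M}+\frac{\{x^\top(I+\lambda W)b\}^2}{ML}\le\frac1\sigma+\frac{4B^2}{\eta^2\sigma^2ML}.$$
Using $B^2\le M$, $L\ge\sqrt M$ and $\sigma\ge\iota$ completes the proof. ∎
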